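# Instance-Wise Adaptation in Smooth Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$-armed bandits whose gaps are $(\beta,\lambda)$-Hölder functions of time. Suk (2024) showed that the worst-case dynamic regret of this class, $\sqrt{KT}+T^{\frac{\beta+1}{2\beta+1}}\lambda^{\frac1{2\beta+1}}K^{\frac{\beta}{2\beta+1}}$, is attainable up to logarithms when $\beta$ and $\lambda$ are unknown. We replace the second term by an explicit functional $\Psi$ of the gaps of the environment being played. One algorithm, given only $K$ and $T$, has regret $\tilde O(\sqrt{KT}+\Psi)$ with high probability, for every $\beta$ and $\lambda$.

The functional $\Psi$ is never more than twice the worst-case term. Already with two arms, our bound can be polynomially smaller than the adaptive guarantees based on significant shifts, switches or total variation.

Both terms are necessary. Every adaptive algorithm must pay $\sqrt{KT}$. Above that level, $\Psi$ is the local minimax regret, up to logarithms, even when the smoothness is known. For $\beta>1$, this last statement needs a regularity condition.

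## 1 Introduction

In a non-stationary bandit, a learner picks one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. The mean rewards move over time, and the learner is compared with the best arm of each round. The smooth model of Suk (2024) asks that each arm's gap to the best arm be a Hölder function of time, with exponent $\beta$ and coefficient $\lambda$. The main result there is that the META algorithm of Suk and Kpotufe (2022), which uses neither parameter, has expected regret of order

$$
\log K\,\log^2T\,\sqrt{\beta+1}\,\big(\sqrt{KT}+\mathcal R\big),\qquad \mathcal R:=T^{\frac{\beta+1}{2\beta+1}}\lambda^{\frac1{2\beta+1}}K^{\frac{\beta}{2\beta+1}}. \tag{1}
$$

This rate is minimax, but the environments that force it keep all $K$ arms nearly tied at all times. On other environments, a learner who knows the smoothness can hope for much less regret. Ruling out an arm with gap $x$ costs about $1/x$, and the verdict remains safe for about $T(x/\lambda)^{1/\beta}$ rounds. Such an arm should therefore cost about $\lambda^{1/\beta}x^{-1-1/\beta}/T$ per round. Adding up these costs, while tolerating the very small gaps, gives the quantity $\Psi$ of Definition 2.

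This reasoning needs $\beta$ and $\lambda$ to decide how long an arm can be ignored. Existing adaptive algorithms avoid that decision by restarting whenever the good arms change substantially. Their guarantees then charge $\sqrt{K\ell}$ for each stretch of length $\ell$, however predictable the change was.

We show that the full benefit of smoothness is available without knowing it, at an additive price of $\sqrt{KT}$. Our algorithm acts on a guess of the smoothness, and keeps that guess through any number of changes of the best arm. It moves on only when short, randomly placed runs of another guess repeatedly earn more reward.

### 1.1 Further Discussion on Related Works

**Smooth Non-Stationary Bandits.** For known smoothness, Manegueu et al. (2021) treat $\beta\le1$ and Jia et al. (2023) treat $\beta=2$. Suk (2024) covers all $\beta$ adaptively, and the preprint arXiv:2612.11488 carries the Hölder gap model over to a continuum of arms. These rates are worst cases over a smoothness class.

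**Gap-Dependent Rates.** For known Lipschitz drift, instance-dependent bounds are given by Slivkins (2014), Combes and Proutiere (2014), and Krishnamurthy and Gopalan (2021). The last of these suspends an arm for a time determined by its estimated gap, an idea we reuse. The gap-dependent bounds of Suk (2024) need no tuning and can be below $\sqrt{KT}$, so ours do not subsume them. They require one arm to remain safe over the whole horizon, which we do not.

**Adapting to Other Measures of Change.** Randomly scheduled re-exploration gives adaptivity to switches and total variation (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021) and to significant shifts (Suk and Kpotufe, 2022). Our multi-scale schedule comes from this line of work. Zhang (2026) adapts to the number of switches against an oblivious adversary. From that paper we take the idea of separating a main learner's rounds from those of challengers, which look for witnesses of its regret on dyadic intervals. Levy et al. (2026) refine switching bounds for known classes of arms. None of these guarantees improves when the gaps are large.

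**Non-parametric Contextual Bandits.** Our base algorithm passes surviving arms from coarse to fine scales, as in Perchet and Rigollet (2013). Gur et al. (2022) show that, under a margin condition, exact adaptation to smoothness is impossible in general with i.i.d. contexts. When the context is time, we find that an additive $\sqrt{KT}$ removes the obstruction.

### 1.2 Contributions

1. We prove an adaptive, high-probability regret bound $\tilde O(\sqrt{KT}+\Psi)$ for the whole Hölder gap model (Theorem 4). It implies (1) up to logarithms, and gives faster rates under a margin condition with unknown parameters.
2. We prove a local lower bound that matches $\Psi$ (Theorem 2).
3. We show that adaptation forces the additive $\sqrt{KT}$ (Theorem 3).

Our logarithmic factor is $\log^{10}T$, which is larger than the one in (1). The improvement is in the polynomial terms.

| Work | Smoothness | Adaptive? | Dynamic regret bound |
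|---|---|---|---|
| Slivkins (2014); Krishnamurthy and Gopalan (2021) | Lipschitz | No | instance-dependent |
| Jia et al. (2023) | $\beta=1,2$ | No | worst-case |
| Suk (2024) | all $\beta$ | Yes | $\sqrt{KT}+\mathcal R$ |
| This work | all $\beta$ | Yes | $\sqrt{KT}+\Psi$, where $\Psi\le2\mathcal R$ |

## 2 Problem Setup

### 2.1 Preliminaries and Notation

Let $2\le K\le T$ and $L:=\lceil\log_2T\rceil+1$. An environment $\mathcal E$ fixes in advance the laws of independent reward vectors $Y_1,\dots,Y_T\in[0,1]^K$, with means $\mu_t(a)$. In round $t$ the learner plays $\pi_t$ and observes $Y_t(\pi_t)$.

Let $a_t^*$ be a best arm in round $t$, with ties broken arbitrarily. We call the other $K-1$ arms its *rivals*. The gap of arm $a$ is $\delta_t(a):=\mu_t(a_t^*)-\mu_t(a)$, and the dynamic regret is
$$R_{\mathcal E}(\pi,T):=\mathbb E\sum_{t=1}^T\delta_t(\pi_t).$$
The distance between two environments is $d(\mathcal E,\mathcal E'):=\sum_t\max_a|\delta_t(a)-\delta'_t(a)|$. Constants are universal unless a subscript or the text says otherwise.

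### 2.2 Smooth Environments and Their Gap Complexity

**Definition 1** (Hölder gaps; Suk, 2024). Let $\beta,\lambda>0$ and $m:=\lceil\beta\rceil-1$. An environment lies in $\Sigma(\beta,\lambda)$ if each arm satisfies $\delta_t(a)=f_a(t/T)$ for an $m$ times differentiable $f_a:[0,1]\to\mathbb R$ with
$$|f_a^{(m)}(x)-f_a^{(m)}(y)|\le\lambda|x-y|^{\beta-m}.$$

For integer $\beta$ one may instead take $m=\beta$. Our upper bound holds under either convention.

**Definition 2** (Gap complexity). Set $\Psi_{\beta,\lambda}(\mathcal E):=\sum_{t=1}^T\psi_t$, where
$$
\psi_t:=1\wedge\inf_{\varepsilon>0}\Big\{\varepsilon+\frac{\lambda^{1/\beta}}{T}\sum_{a\ne a_t^*}\big(\delta_t(a)+\varepsilon\big)^{-1-1/\beta}\Big\}. \tag{2}
$$

**Fact 1.** For all environments $\mathcal E,\mathcal E'$ and all $c\ge1$,
$$\Psi_{\beta,\lambda}\le2\mathcal R,\qquad \Psi_{\beta,c\lambda}\le c^{1/\beta}\Psi_{\beta,\lambda},\qquad |\Psi_{\beta,\lambda}(\mathcal E)-\Psi_{\beta,\lambda}(\mathcal E')|\le d(\mathcal E,\mathcal E').$$

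*Proof.* For the first claim take $\varepsilon=\mathcal R/T$. The second is immediate. For the third, the sorted gaps of round $t$ differ by at most $e_t:=\max_a|\delta_t(a)-\delta_t'(a)|$, so it suffices to replace $\varepsilon$ by $\varepsilon+e_t$. ∎

## 3 Dynamic Regret Lower Bounds

We first show that $\Psi$ measures the difficulty of an individual environment.

**Definition 3.** An environment in $\Sigma(\beta,\lambda)$ is *regular* if the functions $f_a$ can be chosen nonnegative, with $|f_a^{(j)}|\le\lambda^{j/\beta}f_a^{1-j/\beta}$ for $1\le j\le m$.

For $\beta\le1$ every environment is regular, since we may replace $f_a$ by its positive part. For larger $\beta$, the condition says that small gaps move slowly. It holds for constant gaps. After increasing $\lambda$ by a constant factor, it also holds for gaps proportional to the $\beta$-th power of the distance to an interval.

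**Theorem 2** (Proof in Appendix A.1). For each $\beta>0$ there is $C_\beta$ with the following property. Let $\mathcal E_0\in\Sigma(\beta,\lambda)$ be regular with gaps at most $1/4$, and suppose $\Psi_0:=\Psi_{\beta,\lambda}(\mathcal E_0)\ge C_\beta L\sqrt{KT}$. Then for every algorithm $\pi$ there is $\mathcal E\in\Sigma(\beta,C_\beta\lambda)$ with
$$d(\mathcal E,\mathcal E_0)\le\Psi_0\qquad\text{and}\qquad R_{\mathcal E}(\pi,T)\ge\frac{\Psi_0}{C_\beta L}.$$

The algorithm here may know $\beta$, $\lambda$ and $\mathcal E_0$. By Fact 1, every environment in this neighborhood has complexity $O_\beta(\Psi_0)$. The upper bound of the next section therefore matches Theorem 2 on the entire neighborhood.

Below $\sqrt{KT}$, no algorithm can track $\Psi$ for all $\lambda$ at once.

**Theorem 3** (Proof in Appendix A.2). Let $B\ge K$ and $\Gamma\ge1$. Suppose one algorithm satisfies $R_{\mathcal E}(\pi,T)\le B+\Gamma\,\Psi_{1,\lambda}(\mathcal E)$ for all $\lambda>0$ and all $\mathcal E\in\Sigma(1,\lambda)$. Then $B\ge c\,\Gamma^{-3/2}\sqrt{KT}$ for a universal $c>0$.

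## 4 Dynamic Regret Upper Bound

Our main result concerns the algorithm AUDIT of Section 5, whose only inputs are $K$ and $T$.

**Theorem 4** (Proof in Appendix B). Let $\mathcal E\in\Sigma(\beta,\lambda)$ and $T>\beta K$. With probability at least $1-T^{-2}$, AUDIT satisfies
$$
\sum_{t=1}^T\delta_t(\pi_t)\le C_0\Big(L^8\sqrt{KT}+L^{10}\,\Psi_{\beta,256\lambda}(\mathcal E)\Big).
$$

If $T\le\beta K$, every algorithm has regret at most $T\le\sqrt{\beta KT}$. Together with Fact 1, this recovers (1) up to logarithms.

**Corollary 5.** For all $\beta,\lambda>0$ and $\mathcal E\in\Sigma(\beta,\lambda)$, AUDIT has
$$R_{\mathcal E}(\pi,T)\le CL^{10}\big(\sqrt{KT}+\mathcal R\big)+\sqrt{\beta KT}\;\mathbf 1\{T\le\beta K\}.$$

Suk (2024) asks whether the factor $\sqrt{\beta+1}$ in (1) can be reduced. Corollary 5 shows that, up to logarithms, no growth in $\beta$ is needed once $T>\beta K$.

The bound improves when near-ties are uncommon. Let $N(x)$ be the number of pairs $(t,a)$ with $a\ne a_t^*$ and $\delta_t(a)\le x$.

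**Corollary 6** (Margin condition). Let $0\le\alpha<1+1/\beta$ and $\varepsilon>0$. If $N(x)\le DTx^\alpha$ for all $x\ge\varepsilon$, then
$$
\Psi_{\beta,\lambda}\le T\varepsilon\min\{1,D\varepsilon^\alpha\}+C_{\alpha,\beta}\,D\lambda^{1/\beta}\varepsilon^{\alpha-1-1/\beta}. \tag{3}
$$
In particular, if $\mathcal E\in\Sigma(\beta,\lambda)$ satisfies the condition with $\varepsilon=(\lambda^{1/\beta}/T)^{\beta/(2\beta+1)}$, then AUDIT has regret
$$\tilde O_{\alpha,\beta}\Big(\sqrt{KT}+D\,\lambda^{\frac{1+\alpha}{2\beta+1}}\,T^{1-\frac{\beta(1+\alpha)}{2\beta+1}}\Big).$$

*Proof.* At most $\min\{T,N(\varepsilon)\}$ rounds have a rival with gap at most $\varepsilon$. In (2), use $\varepsilon$ for those rounds and let the parameter tend to zero for the others. Each rival then contributes at most $(\delta_t(a)\vee\varepsilon)^{-1-1/\beta}$ to the inner sum. These contributions total at most
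$$\sum_{i\ge0}N(2^{i+1}\varepsilon)(2^i\varepsilon)^{-1-1/\beta},$$
which is bounded by a convergent geometric series. ∎

**Comparison with Significant Shifts.** Suk (2024) derives (1) from a sharper bound, $\sum_i\sqrt{K\ell_i}$, where the $\ell_i$ are the lengths of the *significant phases*. A phase ends once every arm has had total gap at least $\sqrt{K|I|}$ on some interval $I$ within it. If all phases have length at most $\ell$, this sum is at least $T\sqrt{K/\ell}$. In the following examples Theorem 4 improves polynomially on that sum, and hence on (1) for every valid choice of $(\beta,\lambda)$.

*Example 1 (two oscillating arms).* Let $\mu_t(1)=\frac12$ and $\mu_t(2)=\frac12+\frac14\sin(2\pi\nu t/T)$, with $\nu=T^{1/4}$. Here $\beta=1$, $\lambda=\pi\nu/2$ and $N(x)=O(Tx+\nu)$. Corollary 6 with $\alpha=1$ gives regret $\tilde O(T^{1/2})$.

Significant phases last $O(T/\nu)$ rounds, so the significant-shift bound is $\Omega(T^{5/8})$. The bound in terms of best-arm switches is also of order $T^{5/8}$. The total variation bound, and (1) with $\beta=1$, are of order $T^{3/4}$.

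*Example 2 (arms taking turns).* Fix $\beta\ge1$, let $K=\lceil T^{1/(2\beta+2)}\rceil$, and let
$$\delta_t(a)=\tfrac14\operatorname{dist}\big(t/T,[\tfrac{a-1}K,\tfrac aK]\big)^\beta.$$
With constants depending on $\beta$, we have $\lambda=O(1)$ and $N(x)=O(KTx^{1/\beta}+K)$. Taking $\varepsilon=\sqrt{K/T}$ in (3) gives regret $\tilde O(\sqrt{KT})$.

For a large constant $C$, every arm accumulates gap $\Omega(C^{\beta+1}\sqrt T)$ over any $CT/K$ consecutive rounds. So phases last $O(T/K)$ rounds, and the significant-shift bound is $\Omega(K\sqrt T)$.

## 5 More Details About AUDIT

**Guesses.** A guess is a function $\omega:[T]\to(0,\infty)$. Informally, it asserts that the arm worth playing now had gap at most $\omega(n)$ throughout the last $n$ rounds. We use the list $\Omega$ of the functions
$$
2^i(n/T)^{j/L}\quad(|i|\le L,\ 0\le j\le L),\qquad\quad \max\big\{(2n/2^i)^{L/j},\,11K/2^i\big\}\quad(0\le i\le3L,\ 1\le j\le L),
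$$
where $i,j$ are integers. Its length $J$ is at most $8L^2$.

**Base Algorithm: Elimination on a Ladder of Scales.** A run of the base algorithm proposes a distribution $P_t$ in each round. With probability $\theta:=1/(L+1)$, independently of the past, the run is *served*: $\pi_t$ is drawn from $P_t$ and the run sees the reward. Otherwise it sees nothing.

Coarse rungs of the ladder sample many arms rarely. An arm reaches the finer, more expensive rungs only by surviving the coarser ones.

> **Algorithm 1: LADDER$(\omega,t_0,n)$.** Here $n\le2^{L-1}$ is a power of two. The run covers $n$ rounds starting at $t_0$, and is cut off at $T$.
>
> 1. **Rungs.** Start from $(x_0,n_0)=(1,n)$. While $x_k^2n_k>1$, define
> $$(x_{k+1},n_{k+1})=\begin{cases}(x_k/2,\ n_k)&\text{if }\omega(T\wedge Ln_k)\le x_k/2,\\ (x_k,\ n_k/2)&\text{otherwise.}\end{cases}$$
> Rung $k$ divides the run into consecutive *blocks* of $n_k$ rounds. Its sampling rate is $p_k:=100L/(\theta x_k^2n_k)$.
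> 2. **Pools.** Each block $I$ has a pool $\mathcal A_I$ and a set of survivors $\mathcal S_I$. The *feeder* of a block $I$ on rung $k$ is the last block $I'$ of rung $k-1$ that ends before $I$ begins. Set $\mathcal A_I=\mathcal S_{I'}$, or $\mathcal A_I=[K]$ if there is no feeder.
> 3. **Status.** A block $I$ on rung $k$ is *settled* if $|\mathcal A_I|=1$. It is *crowded* if $|\mathcal A_I|\ge2$ and $|\mathcal A_I|p_k>1/L$. In both cases $\mathcal S_I=\mathcal A_I$. Otherwise it is *active*, and all arms in its pool start out *alive*.
> 4. **Proposal.** Each active block containing $t$, on rung $k$, gives mass $p_k$ to each of its alive arms. For the remaining mass, take the first rung $k$ whose current block is not active. If that block is settled, give the mass to its one arm. If it is crowded, spread the mass evenly over the alive arms of rung $k-1$, or over $[K]$ if $k=0$. This defines $P_t$.
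> 5. **Elimination.** For alive arms let $\hat Y_t(a):=Y_t(a)\mathbf 1\{\text{served},\,\pi_t=a\}/(\theta P_t(a))$. After round $t$, an active block $I$ on rung $k$ drops each alive arm whose total $\sum_{s\in I,\,s\le t}\hat Y_s(a)$ trails that of another alive arm by more than $3x_kn_k$. The arms never dropped form $\mathcal S_I$.

Each step in line 1 divides $x_k^2n_k$ by two or four. So there are at most $L$ rungs, $p_k$ increases with $k$, and the last rung is never active. In particular $P_t$ is well defined.

**Auditing the Current Guess.** A guess that is too cautious wastes exploration. One that is too bold may ignore the best arm. AUDIT detects both faults by comparing rewards. For an interval $I$, put
$$g_I:=C_1L^3\sqrt{K|I|},$$
where $C_1\ge100$ is the universal constant of Proposition 9.

> **Algorithm 2: AUDIT.** Play in episodes, taking the guesses $\omega\in\Omega$ in cyclic order. An episode that starts in round $t_0$ with guess $\omega$ proceeds as follows.
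>
> 1. Start the *incumbent* LADDER$(\omega,t_0,2^{L-1})$ in lane $L$.
> 2. The *windows* are the intervals $I=[t_0+i2^j,\,t_0+(i+1)2^j)$ contained in $[T]$, for integers $i,j\ge0$. Select each independently with probability $\sqrt{|I|/T}$, and give it a uniformly random guess $\omega'$. A selected window runs the *challenger* LADDER$(\omega',\min I,2^j)$ in lane $j$.
> 3. In round $t$, draw a lane $\xi_t$ uniformly from $\{0,\dots,L\}$ and serve the run in that lane. If the lane is empty, play from the incumbent's proposal and discard the reward.
> 4. A challenger on $I$ in lane $j$ has score
> $$Z_t:=\theta^{-1}\sum_{s\in I,\,s\le t}Y_s(\pi_s)\big(\mathbf 1\{\xi_s=j\}-\mathbf 1\{\xi_s=L\}\big).$$
> It is dismissed as soon as $Z_t<-3g_I$. It *wins* if it completes $I$ with a score above $2g_I$.
> 5. As soon as one guess has $100L$ wins in this episode, stop all runs. The next episode starts in the next round.

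## A Proofs of the Dynamic Regret Lower Bounds

### A.1 Proof of Theorem 2

**Overview of Argument.** We find one gap size $z$ that accounts for about a $1/L$ share of $\Psi_0$. We then occasionally lift an arm with gap at most $z$ to the top. The learner must pay either for checking these arms or for missing the lifts. In this subsection, constants may depend on $\beta$, and $\delta_t$ denotes the gaps of $\mathcal E_0$.

**Choosing a Scale.** For $z\in\{1,\frac12,\dots,2^{-L}\}$, let $\tau_z:=T(z/\lambda)^{1/\beta}$. Call round $t$ *dense at $z$* if at least $z^2\tau_z$ rivals have gap at most $z$. Define
$$
v_t(z):=\begin{cases}z&\text{if $t$ is dense at $z$},\\ \#\{a:z/2<\delta_t(a)\le z\}/(z\tau_z)&\text{otherwise.}\end{cases}
$$
In both cases $v_t(z)\le\min\{z,K/(z\tau_z)\}$.

We claim that $\psi_t\le C\big(2^{-L}+\sum_zv_t(z)\big)$. Let $z_0$ be the largest scale at which $t$ is dense, or $2^{-L}$ if there is none. If $z_0=1$, the claim follows from $\psi_t\le1$. Otherwise take $\varepsilon=z_0$ in (2). Fewer than $4z_0^2\tau_{2z_0}$ rivals have gap at most $z_0$, and together they contribute at most $2^{2+1/\beta}z_0$. For $z>z_0$, the rivals with gap in $(z/2,z]$ contribute at most $2^{1+1/\beta}v_t(z)$. This proves the claim.

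Hence some $z$ satisfies $\sum_tv_t(z)\ge12V$, where $V:=c_0\Psi_0/L$ for a small constant $c_0\le1/30$. Fix this $z$. Since $v_t(z)\le K/(z\tau_z)$, we have $z\tau_z\le KT/V$. Also $V\ge c_0C_\beta\sqrt{KT}$, so for large $C_\beta$,
$$z(\tau_z+1)\le V. \tag{4}$$

**Cells.** Choose $c_1\in(0,1)$ with $e^{c_1}-1+c_1^\beta\le1/4$. Tile the real time axis by half-open cells of length $\ell:=c_1\tau_z$, and call the middle third of a cell its *core*. For one of three shifts of the tiling, the rounds in cores carry at least $4V$ of the sum $\sum_tv_t(z)$. By (4), discarding the cells not contained in $[1,T]$ loses at most $2V$.

Suppose the core of cell $i$ contains $n_i\ge1$ rounds. Let $t_i$ maximize $v_t(z)$ among them, with value $v_i$. The cell has at most $\ell+1\le7n_i$ rounds, and $v_in_i\le V$ by (4). We can therefore keep a family of cells with $v_i>0$ and
$$V\le\sum_iv_in_i\le2V.$$

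If $t_i$ is dense at $z$, let $S_i:=\{a:\delta_{t_i}(a)\le z\}$. Otherwise let $S_i:=\{a:z/2<\delta_{t_i}(a)\le z\}$. Put $h:=\ell/T=c_1(z/\lambda)^{1/\beta}$. For $b\in S_i$, Taylor's theorem and regularity give, throughout the cell,
$$|f_b-\delta_{t_i}(b)|\le z/4,\qquad |f_b^{(j)}|\le2zh^{-j}\quad(0\le j\le m). \tag{5}$$

**Lifting an Arm.** Start from Bernoulli rewards with means $\frac12-\delta_t(a)$. Fix smooth $[0,1]$-valued functions $\varphi_1,\varphi_2$, supported in the interior of a cell and rescaled with it. Require $\varphi_2=1$ on the core and $\varphi_1=1$ on the support of $\varphi_2$.

To *lift* $b\in S_i$, add $\varphi_1f_b+\frac z4\varphi_2$ to its mean on cell $i$, and leave the other arms unchanged. The gap of $b$ becomes $(1-\varphi_1)f_b$, and every other gap becomes $f_a+\frac z4\varphi_2$. Means stay in $[\frac14,\frac34]$. Means and gaps change by at most $2z$.

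By (5) and the Leibniz rule, each change of a gap function has Hölder coefficient $O(\lambda+zh^{-\beta})=O(\lambda)$. It also vanishes near the ends of its cell. So any environment with at most one lift per cell lies in $\Sigma(\beta,C_\beta\lambda)$.

Now draw an environment at random. Let $\vartheta_i:=v_i/(2z)\le\frac12$ and $Q:=\lceil2\sum_i\vartheta_i\rceil$. Visit the kept cells in time order. As long as fewer than $Q$ lifts have been made, lift a uniformly chosen arm of $S_i$ with probability $\vartheta_i$. Every outcome satisfies
$$d(\mathcal E,\mathcal E_0)\le2z(\ell+1)Q\le30V\le\Psi_0.$$
By Markov's inequality, each cell is reached with fewer than $Q$ lifts with probability at least $\frac12$.

**Regret in One Cell.** Condition on the choices for the earlier cells, with fewer than $Q$ lifts among them. Let $\mathbb P_0$ and $\mathbb P_b$ be the laws of the history through cell $i$ with no lift there and with $b$ lifted. Let $\bar N$ be the $\mathbb P_0$-expected number of pulls of $b$ in the cell, averaged over $b\in S_i$. Let $y_0$ and $y_1$ be the averages of $\mathbb P_0(\pi_t\ne b)$ and $\mathbb P_b(\pi_t\ne b)$ over $b\in S_i$ and core rounds $t$.

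One pull of $b$ in the cell contributes at most $\frac{16}3(2z)^2\le22z^2$ to $\mathrm{KL}(\mathbb P_0,\mathbb P_b)$. The chain rule, data processing and convexity give
$$y_0\log(1/y_1)-\log2\le\mathrm{kl}(y_0,y_1)\le22z^2\bar N.$$
So if $y_0\ge\frac12$ and $z^2\bar N\le1$, then $y_1$ is at least a positive constant. The expected regret in the cell is then at least $\vartheta_iy_1n_iz/4\ge cv_in_i$. There are three cases.

- *$t_i$ is dense.* Then $|S_i|\ge\max\{2,1+z^2\tau_z\}$. Both conditions hold, since $y_0\ge1-1/|S_i|$ and $\bar N\le(\tau_z+1)/|S_i|$.
- *$t_i$ is not dense and $z^2\bar N\le c_1/14$.* Here $z^2\tau_z>|S_i|\ge1$, so $z^2n_i\ge c_1/7$. Thus $y_0\ge1-\bar N/n_i\ge\frac12$, and both conditions hold again.
- *$t_i$ is not dense and $z^2\bar N>c_1/14$.* With probability at least $\frac12$ there is no lift. By (5), every arm of $S_i$ then has gap at least $z/4$ in the cell. The expected regret is at least $z|S_i|\bar N/8\ge c_1v_i\tau_z/112$. Since $\tau_z>1$, we have $n_i\le2\tau_z$, so this is at least $cv_in_i$.

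Summing over cells, the regret averaged over the random environment is at least $cV/2$. Some outcome has at least this regret. ∎

### A.2 Proof of Theorem 3

We hide a change in a rarely explored window, following Garivier and Moulines (2011), and check that the change keeps $\Psi$ small. We may assume $B\le c\sqrt{KT}$ for a small universal $c$.

Take Bernoulli rewards with mean $\frac12$ for arm 1 and $\frac14$ for the others. This environment is in $\Sigma(1,\lambda)$ for every $\lambda>0$, so the regret on it is at most $B$. The suboptimal arms thus receive at most $4B$ pulls in expectation.

Take $M:=\lceil16B/K\rceil$ disjoint windows of length $w:=\lfloor T/M\rfloor$. This length is of order $KT/B$, and is large because $c$ is small. Some arm $b\ne1$ has at most $\frac12$ expected pulls in some window. With probability at least $\frac12$, it is not pulled there at all.

Raise the mean of $b$ by a trapezoid that vanishes outside this window and equals $\frac12$ on its middle third. The probability of never pulling $b$ in the window is unchanged, so the regret is now $\Omega(w)$.

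The new environment lies in $\Sigma(1,\lambda)$ with $\lambda=O(T/w)$. Outside the window, $\psi_t=O(K/w)$. Inside it, at most one rival has gap below $\frac14$, and $\varepsilon=w^{-1/3}$ gives $\psi_t=O(w^{-1/3}+K/w)$. So $\Psi_{1,\lambda}=O(B+w^{2/3})$.

The assumed guarantee now forces $w=O(\Gamma B+\Gamma w^{2/3})$, and hence $w=O(\Gamma^3B)$. That is, $KT=O(\Gamma^3B^2)$. ∎

## B Proof of the Dynamic Regret Upper Bound (Theorem 4)

**Overview of Argument.** We first show that $\Omega$ contains a correct guess. With that guess, LADDER pays a start-up cost of order $\sqrt{Kn}$ plus the complexity of the rounds it has played.

The start-up cost does not depend on the smoothness, so one threshold $g_I$ serves all challengers. An incumbent is replaced before its regret exceeds the complexity of its episode by much more than $\sqrt{KT}$. The correct incumbent is replaced only after the environment has used up about $\sqrt{KT}$ of complexity. This bounds the number of episodes.

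In this appendix $\tau:=T\lambda^{-1/\beta}$, and $\psi_t$ is computed with $(\beta,256\lambda)$. We write $\psi(I):=\sum_{t\in I}\psi_t$, and $\lesssim$ hides universal constants. Since gaps are at most one, (2) gives
$$\psi_t\ge\min\{1,K/(4\tau)\}. \tag{6}$$

Besides the maximal Azuma–Hoeffding inequality, we use two standard bounds.

- Freedman (1975): a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, leaves $[-w,w]$ with probability at most $2\exp\big(-\frac{w^2}{2(v+bw/3)}\big)$.
- Chernoff: if $X$ is a sum of independent $[0,1]$-valued variables, each of the events $X>2\mathbb EX+y$ and $X<\frac12\mathbb EX-y$ has probability at most $e^{-y}$.

### B.1 A Correct Guess

Smoothness enters only through the next lemma. Its use of Rolle's theorem comes from Suk (2024).

**Lemma 7.** There are arms $u_1,\dots,u_T$ such that, for all $s\le t$,
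$$\delta_s(u_t)\le\max\big\{(2(t-s)/\tau)^\beta,\ 11K/\tau\big\}.$$
If $\beta<1$, then also $\delta_s(u_t)\le((t-s)/\tau)^\beta$.

*Proof.* Since $T>mK$, there are $mK+1$ consecutive rounds containing $t$. Let $u_t$ be an arm that is optimal in at least $m+1$ of them. Its gap function $f$ has $m+1$ zeros in an interval that contains $s/T$ and has length $h\le(t-s+mK)/T$.

By Rolle's theorem $f^{(m)}$ vanishes somewhere in this interval, so $|f^{(m)}|\le\lambda h^{\beta-m}$ there. The remainder formula for interpolation at $m$ of the zeros gives
$$\delta_s(u_t)\le\frac{\lambda h^\beta}{m!}\le\frac1{m!}\Big(\frac{t-s+mK}\tau\Big)^\beta.$$
This proves the lemma when $t-s\ge mK$, and in particular when $m=0$.

Otherwise $\beta\ge m\ge1$, and $m^\beta/m!\le me^m\le(2e)^\beta$. So the gap is at most $\min\{1,(4eK/\tau)^\beta\}\le11K/\tau$. ∎

**Lemma 8.** Some $\omega^*\in\Omega$ has the following properties for all $n\in[T]$.

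1. If $0\le t-s\le n$, then $\delta_s(u_t)\le\omega^*(n)$.
2. If $y\in[1/T,1]$ and $\omega^*(n)>y$, then $y<\max\{4(8n/\tau)^\beta,\ 22K/\tau\}$.

*Proof.* We use $T^{1/L}\le2$.

Suppose $\beta<1$. Take the first type of guess, with $j=\lfloor\beta L\rfloor$ and with $i=\lceil\log_2\lambda\rceil$ clipped to $[-L,L]$. If clipping lowers $i$, then $\omega^*\ge1$. Otherwise $\omega^*(n)\ge(n/\tau)^\beta$. This gives property 1. If clipping raises $i$, then $\omega^*\le1/T$. Otherwise $\omega^*(n)\le4(n/\tau)^\beta$. This gives property 2.

Suppose $\beta\ge1$. Take the second type, with $j=\lceil L/\beta\rceil$ and with $i=\lfloor\log_2\tau\rfloor$ clipped to $[0,3L]$. If clipping raises $i$, then $\omega^*\ge1$. Otherwise $2^i\le\tau$ and $L/j\le\beta$, so property 1 follows from Lemma 7 and $\delta_s\le1$.

If clipping lowers $i$, then $\omega^*\le1/T$. Otherwise $2^i\ge\tau/2$, and $\omega^*(n)>y$ implies either $22K/\tau>y$ or $4n/\tau>y^{j/L}\ge y^{1/\beta}/2$. This gives property 2. ∎

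### B.2 Regret of LADDER with the Correct Guess

Call a run *accurate* if
$$\Big|\sum_{s\in I,\,s\le t}\big(\hat Y_s(a)-\mu_s(a)\big)\Big|\le x_kn_k$$
whenever $a$ is alive in round $t$ of an active block $I$ on rung $k$.

While $a$ is alive, $P_t(a)\ge p_k$. So the increments are at most $x_k^2n_k/(100L)$ in size, and the total conditional variance is at most $x_k^2n_k^2/(100L)$. By Freedman's inequality, the condition fails for a given block and arm with probability at most $2e^{-37L}$.

**Proposition 9.** There is a universal $C_1\ge100$ such that every accurate run of LADDER$(\omega^*,t_0,n)$ satisfies, at each of its rounds $t$,
$$\sum_{s=t_0}^t\sum_aP_s(a)\delta_s(a)\le C_1L^3\sqrt{Kn}+C_1L^7\psi([t_0,t]).$$

*Proof.* Write $\mathcal T:=[t_0,t]$. If rung 0 is crowded, then $n\lesssim KL^3$, and the regret is at most $n\lesssim L^{3/2}\sqrt{Kn}$. So assume that rung 0 is active.

**The Arms $u_s$ Are Retained.** By Lemma 8(1) and induction on $k$,
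$$\delta_{s'}(u_s)\le x_k\qquad\text{whenever }0\le s-s'\le Ln_k. \tag{7}$$
Call $I'$ an *ancestor* of $I$ if it is reached from $I$ by repeatedly passing to the feeder. A block on rung $k$ ends at most $n_{k-1}$ rounds after its feeder ends. Therefore
$$I\subseteq[\min I',\ \min I'+Ln_j)\qquad\text{for every ancestor $I'$ on rung $j$.} \tag{8}$$

By accuracy, an arm dropped by a block on rung $j$ has total gap greater than $x_jn_j$ in that block. By (7) and (8), no ancestor of $I$ drops $u_s$ for any $s\in I$. So $u_s\in\mathcal A_I$ for all $s\in I$.

Now let $I$ be active on rung $k$, and let $u:=u_{T\wedge\max I}$. By (7), $u$ has total gap at most $x_kn_k$ in $I$, so it stays alive. After any round, an arm that is still alive trails $u$ by at most $3x_kn_k$ in estimated total. It therefore trails by at most $5x_kn_k$ in total mean. One further round adds at most $1\le x_kn_k$. Thus
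$$\sum_{s\in I:\ a\text{ alive in round }s}\delta_s(a)\le7x_kn_k\qquad\text{for all }a\in\mathcal A_I. \tag{9}$$

**Survivors Certify Complexity.** Let $I$ be an active block on rung $k$ that feeds another block and has $|\mathcal S_I|\ge2$. We claim that
$$\psi(I)\gtrsim\min\Big\{x_kn_k,\ \frac{|\mathcal S_I|}{Lx_k}\Big\}. \tag{10}$$

Since $I$ is a feeder, $n_k<n$. The step that reduced the block length to $n_k$ shows that $\omega^*(T\wedge2Ln_k)>x_k/2$. Since $I$ is active, $x_k/2\ge1/T$. By Lemma 8(2), either $x_k<44K/\tau$ or
$$\tau^{-1}(8/x_k)^{1/\beta}>\frac1{16Ln_k}.$$
In the first case, (10) follows from (6).

In the second case, use (9) and Markov's inequality. In at least half the rounds $s\in I$, the survivors have average gap at most $14x_k$. In such a round, at least $|\mathcal S_I|/2$ survivors are rivals, and their average gap is at most $28x_k$. For $\varepsilon\le x_k$, Jensen's inequality bounds the second term in the braces of (2) from below by
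$$\frac{256^{1/\beta}}\tau\cdot\frac{|\mathcal S_I|}2\,(29x_k)^{-1-1/\beta}\ \ge\ \frac{|\mathcal S_I|}{58x_k}\cdot\frac1{16Ln_k}.$$
For $\varepsilon>x_k$, the first term exceeds $x_k$. Summing over these rounds proves (10).

**Mass Assigned by Active Blocks.** By (9), the mass assigned by an active block $I$ on rung $k$ causes regret at most
$$7|\mathcal A_I|p_kx_kn_k\lesssim\min\Big\{\frac{x_kn_k}L,\ \frac{L^2|\mathcal A_I|}{x_k}\Big\}\le\sqrt{LKn}.$$
Each rung has at most two blocks without a feeder. These cost $\lesssim L^{3/2}\sqrt{Kn}$ in total.

Suppose $I$ meets $\mathcal T$ and has a feeder $I'$. Then $I'\subseteq\mathcal T$. Also $I'$ is active, because settled and crowded blocks pass their status to the blocks they feed. Consecutive rungs differ by at most a factor of two in each parameter. So (10) bounds the cost of $I$ by a constant times $L^3\psi(I')$.

Each block feeds at most two others, and there are at most $L$ rungs. The total for these blocks is $\lesssim L^4\psi(\mathcal T)$.

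**Remaining Mass in Settled Rounds.** If the first non-active rung in round $s$ is settled, its one arm is $u_s$. By Lemma 7 and (6), $\delta_s(u_s)\le44\psi_s$.

**Remaining Mass in Crowded Rounds.** Suppose the first non-active rung is $k\ge1$ and its current block is crowded. The same then holds throughout the current block $I$ of rung $k-1$, because the rung-$k$ blocks inside $I$ share one pool. The blocks $I$ that arise in this way are disjoint.

Rank the arms of $\mathcal A_I$ by how long they stay alive, longest first. The $i$-th arm gets at most a $1/i$ share of the remaining mass. By (9), the cost on $I$ is at most
$$7x_{k-1}n_{k-1}\sum_{i\le K}\frac1i\le7Lx_{k-1}|I|. \tag{11}$$

Starting from a crowded rung-$k$ block inside $I$, pass to the feeder for as long as the current block is crowded and has one. A settled block cannot feed a crowded one, so the process ends in one of two ways.

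*It ends at an active block $I'\subseteq\mathcal T$ on a rung $j\le k-1$.* Then $|\mathcal S_{I'}|\ge2$ and $|\mathcal S_{I'}|p_{j+1}>1/L$. Hence $x_jn_j\lesssim L^3|\mathcal S_{I'}|/x_j$, and (10) gives $x_jn_j\lesssim L^4\psi(I')$.

By (8) and (11), all blocks $I$ that lead to $I'$ together cost at most $7L^2x_jn_j\lesssim L^6\psi(I')$. Summing over $I'$ gives $\lesssim L^7\psi(\mathcal T)$.

*It ends at a crowded block without a feeder, on a rung $1\le j\le k$.* Then $Kp_j>1/L$, so $x_{k-1}\le2x_j\lesssim\sqrt{KL^3/n_j}$. That block lies within the first $2n_j$ rounds of the run. Using (8) if $j<k$, we see that $I$ lies within the first $(L+1)n_j$ rounds.

So if the $i$-th round of the run belongs to $I$, then $x_{k-1}\lesssim L^2\sqrt{K/i}$. By (11), all such blocks together cost
$$\lesssim L^3\sum_{i\le n}\sqrt{K/i}\lesssim L^3\sqrt{Kn}.$$

Adding the contributions proves the proposition. ∎

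### B.3 Regret of AUDIT

Put
$$\rho(I):=C_1L^7\psi(I),\qquad G:=C_1L^3\sqrt{KT},\qquad W:=JG.$$
A window $I$ is selected with any given guess with probability $g_I/W$.

Let $r_t$ be the expected gap under the incumbent's proposal, and let $r(I):=\sum_{t\in I}r_t$. For a given challenger, define $r_t'$ in the same way. Call a window *costly* if $r(I)>g_I$. Call it a *witness* if $r(I)>5g_I$ and $\rho(I)\le g_I$.

**The Good Event.** Condition on the history before an episode that starts at $t_0$. For the analysis, continue its incumbent until round $T$, drawing its arms with its own random variables. Its proposals depend only on those variables, the lanes and the reward vectors. They are therefore independent of the windows and guesses selected for this episode.

Conditionally on these proposals, the costly windows and the witnesses are fixed families, and the Chernoff bound applies to them. We require the following for every episode and every $t\ge t_0$.

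- **(a)** All runs are accurate.
- **(b)** While a challenger on $I$ is running, $\big|Z_t-\sum_{s\in I,\,s\le t}(r_s-r_s')\big|\le g_I$.
- **(c)** For each guess, the number of costly windows in $[t_0,t]$ selected with that guess is at most $50L+\frac2W\sum g_I$. The sum runs over all costly windows in $[t_0,t]$.
- **(d)** The number of witnesses in $[t_0,t]$ selected with $\omega^*$ is at least $\frac1{2W}\sum g_I-50L$. The sum runs over all witnesses in $[t_0,t]$.
- **(e)** The sum of $g_I$ over the selected windows is at most $52LG$.

Condition (b) follows from Azuma–Hoeffding. The increments of $Z_t$ have conditional mean $r_t-r_t'$ and size at most $L+1$. Conditions (c) to (e) follow from the Chernoff bound. For (e), note that $g_I\le G$ and that the sum has mean $\sum_IG|I|/T\le LG$.

Over all possible starting rounds, there are at most $(2T)^6$ individual conditions. Each fails with probability at most $2e^{-37L}$. So all hold with probability at least $1-T^{-2}/2$, and we assume this from now on.

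By (b), a challenger can win only on a costly window. Conversely, consider a challenger with guess $\omega^*$ on a witness $I$ contained in the episode. By Proposition 9, its sum of $r_s'$ is at most $g_I+\rho(I)\le2g_I$. Its score never falls below $-3g_I$, and it ends above $5g_I-2g_I-g_I=2g_I$. So this challenger wins.

**Regret in One Episode.** Let $E=[t_0,t_1]$ be an episode. After round $t_1-1$, the guess $\omega^*$ has fewer than $100L$ wins. By (d), the witnesses in $[t_0,t_1-1]$ satisfy $\sum g_I\le300LW$.

Partition $[t_0,t_1-1]$ into windows of distinct lengths. Their values $g_I$ sum to at most $4G$. Repeatedly halve any window with $r(I)>5g_I$. A single round is never halved, so this process stops.

Every halved window either is a witness or satisfies $g_I<\rho(I)$. Every final window has $r(I)\le5g_I$, and is either an initial window or one of the two halves of a halved window. Each round lies in at most $L$ windows. Therefore
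$$r(E)\le1+20G+10\big(300LW+L\rho(E)\big).$$

The conditional expected regret in round $t$ is $r_t+\theta\sum(r_t'-r_t)$, where the sum is over the running challengers. By (b) and the dismissal rule, a challenger on $I$ has $\sum_t(r_t'-r_t)\le4g_I+1$ over its lifetime. With (e), this gives
$$\sum_{t\in E}\mathbb E[\delta_t(\pi_t)\mid\text{past}]\lesssim LW+L\rho(E). \tag{12}$$

**Bounding the Number of Episodes.** Suppose the incumbent of $E$ uses $\omega^*$, and some guess reaches $100L$ wins in $E$. By (c),
$$100L\le50L+\frac2W\sum_{I\subseteq E\text{ costly}}g_I\le50L+\frac{2L\,r(E)}W.$$
So $r(E)\ge25W$. On the other hand, Proposition 9 gives $r(E)\le\sqrt2\,G+\rho(E)$. Hence $\rho(E)\ge W$.

Episodes are disjoint, so this happens at most $\rho([T])/W$ times. The guesses are used in cyclic order. There are therefore at most $J\big(1+\rho([T])/W\big)$ episodes.

Summing (12) over the episodes and using $J\le8L^2$ gives
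$$\sum_{t=1}^T\mathbb E[\delta_t(\pi_t)\mid\text{past}]\lesssim JL\big(W+\rho([T])\big)\lesssim L^8\sqrt{KT}+L^{10}\,\Psi_{\beta,256\lambda}(\mathcal E).$$
Finally, by Azuma–Hoeffding, $\sum_t\delta_t(\pi_t)$ exceeds the left side by more than $5\sqrt{TL}$ with probability at most $e^{-50L}\le T^{-2}/2$. This proves Theorem 4. ∎
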